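# The Exact Accuracy of the Equivalence Principle for Bounded Inner-Product Kernels on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Yau showed that the spectrum of an inner-product kernel matrix on $n$ uniform points of $\mathcal S^{d-1}$ can be computed as if the spherical harmonics were independent Gaussian variables, provided that $n$ is proportional to an integer power of $d$. We determine how accurate this principle can be. We consider kernels bounded by one, which may depend on $n$ and $d$, and compare the Stieltjes transform with its finite-size Gaussian prediction on a fixed disc in the upper half-plane. When $n,d\to\infty$, with no relation between them, the worst-case error is $\exp(-(1+o(1))\,d\,I(\alpha))$. Here $I$ is an explicit function and $\alpha$ is determined by $(\log n)/d$.

The error is $n^{-1+o(1)}$ exactly when $n$ is subexponential in $d$. For larger samples it decays more slowly, and it eventually stalls at $(16/27)^{d/2+o(d)}$. The lower bounds come from Chebyshev polynomials and signed sums of them. For exponentially large samples we also identify the leading correction to the Gaussian prediction.

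## 1 Introduction

Sample $x_1,\dots,x_n$ independently from the uniform probability measure $\sigma$ on $\mathcal S^{d-1}$. Given a measurable function $f:[-1,1]\to[-1,1]$, define
$$
A_{ij}=\frac1{\sqrt n}\,f(x_i^{\mathsf T}x_j)\,\mathbf 1_{i\ne j},\qquad s_A(z)=\frac1n\operatorname{tr}(A-z)^{-1}.
$$
Since $f$ may depend on $n$ and $d$, this includes the usual scaling $f(t)=f_d(\sqrt d\,t)$ with $|f_d|\le1$.

Lu and Yau [17] found the limit of $s_A$ when $n/d^\ell$ tends to a positive constant. Their *equivalence principle* says that each degree in the Gegenbauer expansion of $f$ may be replaced by an independent shifted Wishart matrix. For polynomial kernels they obtain an error $d^{-1/2+o(1)}$, and they remark that their error bounds are not optimal.

The Gaussian replacement gives a prediction $m(z)$ for every $n$, $d$ and $f$, before any limit is taken. How far beyond polynomial scalings is this prediction valid, and how small can its error be? By analogy with Wigner matrices with bounded entries, one might expect an error of order $1/n$.

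We answer both questions for bounded kernels. The prediction is valid whenever $n,d\to\infty$, but the Wigner analogy holds only while $\log n=o(d)$. Theorem 1 gives the exact exponent of the worst-case error in every regime. In particular, no sample size brings that error below $(16/27)^{d/2+o(d)}$.

Section 2 states the results, and Section 3 compares them with earlier work. Section 4 proves the upper bound and derives the leading correction. Section 5 constructs the extremal kernels, and Section 6 lists some remaining questions. The appendices contain a fourth-moment computation for Gegenbauer polynomials and some standard tools.

### 1.1 Notation

*Constants*: We fix a closed disc $\mathcal D\subset\mathbb C_+$ of positive radius and write $\eta=\operatorname{Im}z$. The notation $a\lesssim b$ means $a\le Cb$. The positive constants $C,c$ may change from line to line and may depend on $\mathcal D$, but not on $n,d,f$. We write $a\approx b$ if $d^{-C}\le a/b\le d^C$ for an absolute constant $C$. Throughout, $n\ge3$ and $d$ is sufficiently large.

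*Harmonics*: The space of spherical harmonics of degree $k$ has dimension $N_k$ and a real orthonormal basis $(\phi_{ka})_{a\le N_k}$. The Gegenbauer polynomial $P_k$, normalized by $P_k(1)=1$, satisfies
$$
N_kP_k(x^{\mathsf T}y)=\sum_a\phi_{ka}(x)\phi_{ka}(y).
$$
Inside an expectation, a function on $[-1,1]$ is evaluated at $x_1^{\mathsf T}x_2$. We set
$$
\lambda=\frac{d-2}2,\quad D_k=\sum_{j\le k}N_j,\quad M_k=\mathbb E P_k^4,\quad \gamma_k=D_kM_k,\quad \Gamma_k=\sup_{j>k}\gamma_j .
$$

## 2 The Accuracy of the Equivalence Principle

### 2.1 The Error Exponent

Expand $f=\sum_k\mu_k\sqrt{N_k}P_k$, so that $\sum_k\mu_k^2\le1$, and put $t_k=\mu_k\sqrt{n/N_k}$. The Gaussian prediction $m=m(z)\in\mathbb C_+$ is the solution of
$$
\frac1m+z+\sum_{k\ge0}\frac{\mu_k^2\,m}{1+t_km}=0. \tag{2.1}
$$
This is the equation of [17, Section 2.2] before passage to the limit. It describes the free additive convolution of shifted Marchenko–Pastur laws, one for each degree.

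In the variable $\zeta=-1/m$, it becomes $\zeta=z+\sum_k\mu_k^2/(t_k-\zeta)$. This is the subordination equation for free convolution with a semicircle law. It has a unique solution in $\mathbb C_+$, analytic in $z$ [3]. Since $\operatorname{Im}\zeta\ge\eta$ and $|\zeta|\le|z|+1/\eta$, the set $m(\mathcal D)$ lies in a fixed compact subset of $\mathbb C_+$.

We study the worst-case error
$$
\mathcal E(n,d)=\sup_{|f|\le1}\ \sup_{z\in\mathcal D}\ \mathbb E\,|s_A(z)-m(z)|.
$$
Its exponent involves the two functions
$$
h(\alpha)=(1+\alpha)\log(1+\alpha)-\alpha\log\alpha,\qquad
I(\alpha)=\int_0^\alpha\log\Big(1+\frac1{x(4x+3)^2}\Big)\,dx .
$$

**Theorem 1.** *Let $n,d\to\infty$ in any manner, and define $\alpha=\alpha(n,d)$ by $h(\alpha)=(\log n)/d$. Then*
$$
\log\mathcal E(n,d)=-(1+o(1))\,d\,I(\alpha).
$$

**Remark 1.** The identity $x(4x+3)^2+1=(x+1)(4x+1)^2$ gives
$$
h(\alpha)-I(\alpha)=2\int_0^\alpha\log\frac{4x+3}{4x+1}\,dx,\qquad I(\infty)=\frac12\log\frac{27}{16}. \tag{2.2}
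$$
Thus $h-I$ is strictly increasing, and $I/h\to1$ as $\alpha\to0$. There are three regimes.

| Sample size | $\mathcal E(n,d)$ | Kernel attaining the exponent |
|---|---|---|
| $\log n=o(d)$ | $n^{-1+o(1)}$ | small multiple of a Chebyshev polynomial of very high degree |
| $\log n\sim h(\alpha_0)\,d$ | $e^{-dI(\alpha_0)+o(d)}$ | Chebyshev polynomial of degree $\lfloor d\sqrt{\alpha_0(1+\alpha_0)}\rfloor$ |
| $(\log n)/d\to\infty$ | $(16/27)^{d/2+o(d)}$ | Rudin–Shapiro sum of Chebyshev polynomials |

For example, when $n=4^d$ the worst-case error is about $n^{-0.18}$.

### 2.2 The Leading Correction

Let $\ell=\min\{k:D_k\ge n\}$ be the critical degree. The error is controlled by
$$
\varepsilon=n\sup_{k\ge\ell}M_k+\frac1n\Big(\sum_{k<\ell}N_kM_k^{1/2}\Big)^2\ \ge\ \frac1n .
$$
We also need the auxiliary parameter
$$
\varepsilon_*=\min_{k\ge0}\big(D_k/n+\Gamma_k^{1/5}\varepsilon\big)\ \ge\ \frac1n .
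$$

**Proposition 1.**

*(a) Uniformly in $k$ and $n$, we have $\gamma_k\approx e^{-dI(k/d)}$ and $\varepsilon\approx e^{-dI(\ell/d)}$.*

*(b) As $d\to\infty$, $\Gamma_0\to0$. In particular, $\varepsilon_*\le2\varepsilon$ for large $d$.*

*(c) As $n,d\to\infty$, $\log\varepsilon=-(1+o(1))\,dI(\alpha)$.*

*(d) If $n\ge e^{\beta d}$ for a fixed $\beta>0$, then $\varepsilon\le e^{-cd}$ and $\varepsilon_*\le e^{-cd}\varepsilon$ for large $d$, where $c=c(\beta)$.*

*Proof.* See Appendix A. ∎

For $w\in\mathbb C_+$, define the *dressed kernel* $R_w$ and its quartic moment by
$$
R_w=\frac1n\sum_k\frac{t_k}{1+wt_k}\,N_kP_k,\qquad \Phi(w)=\frac n4\,\mathbb E\,(wR_w)^4 .
$$

**Theorem 2.** *Let $|f|\le1$ and $z\in\mathcal D$.*

*(a) For all $d\ge d_0(\mathcal D)$ and all $n\ge3$,*
$$
\mathbb E|s_A(z)-m(z)|\le C\varepsilon\sqrt{\log(2+1/\varepsilon)} .
$$
*(b) Fix $\beta>0$. There are constants $C,c,d_0$, depending on $\beta$ and $\mathcal D$, such that for $d\ge d_0$ and $n\ge e^{\beta d}$,*
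$$
\mathbb E\,\big|s_A(z)-m(z)-m'(z)\,\Phi'(m(z))\big|\le Ce^{-cd}\varepsilon .
$$

**Remark 2.** Theorems 1 and 2 imply that, for every $\delta>0$ and every sufficiently large fixed $d$,
$$
e^{-\delta d}\Big(\frac{16}{27}\Big)^{d/2}\le\inf_{n\ge d}\mathcal E(n,d)\le\limsup_{n\to\infty}\mathcal E(n,d)\le d^C\Big(\frac{16}{27}\Big)^{d/2}.
$$
So in a large fixed dimension the equivalence principle fails for some sequence of bounded kernels.

### 2.3 A Heuristic Explanation of the Exponent

This subsection is not used in the proofs. The resolvent entry $G_{ij}$ is approximately $-m^2R_m(x_i^{\mathsf T}x_j)$ plus a delocalized noise term. The fourth moment of $R_m$ therefore enters the self-consistent equation in the same way as the fourth cumulant of a sparse Wigner matrix [16].

A bound on $f$ does not make this moment of order $1/n$. The map $t\mapsto t/(1+mt)$ truncates the large coefficients $t_k$, and this destroys the cancellations that kept $f$ bounded. As a result, $R_m$ can be as peaked as the projection kernel onto degrees near $\ell$, whose normalized fourth moment is about $\gamma_\ell$.

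When $\ell\gg d$, the peak is so narrow that the sphere looks flat. The problem then resembles the Hausdorff–Young inequality $L^{4/3}(\mathbb R^d)\to L^4(\mathbb R^d)$. The fourth power of its sharp constant [2] is exactly $(16/27)^{d/2}$.

## 3 Related Work

*Random kernel matrices*: Cheng and Singer [6] treated the regime $n\asymp d$, and Fan and Montanari [9] interpreted their limit as a free convolution. Polynomial scalings were studied by Lu and Yau [17] and by Misiakiewicz [19]. Dubova, Lu, McKenna and Yau [7] allowed general independent coordinates and non-integer exponents. The rates in [7, 17] are at best $d^{-1/2+o(1)}$. They concern polynomial kernels and the limiting law, whereas Theorem 2 concerns bounded kernels and equation (2.1). Cao and Zhu [4] treat certain dimension-dependent threshold kernels.

*Dependent features*: Fan, Ma, Paquette and Wang [8] prove optimal local laws for sample covariance matrices with comparable dimensions, under a strong concentration assumption on quadratic forms. Marchenko–Pastur laws for tensors of growing degree are studied in [5, 27]. We do not assume concentration of quadratic forms. Instead we freeze one or two data points and use concentration in the others.

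*Vandermonde and Euclidean random matrices*: The closest precedent for our lower bound concerns random Vandermonde matrices. Their moments contain crossing terms absent from the Marchenko–Pastur law [23]. On a $d$-dimensional torus these terms vanish as $d\to\infty$ [20, 26]. Those results concern particular projection kernels with a product structure, which are unbounded in our normalization. Dressed kernels and corrections to self-consistent equations also appear in the physics literature on Euclidean random matrices [12, 18]. The form of our quartic correction parallels that of Lee and Schnelli [16].

*Moments of orthogonal polynomials*: For fixed $d$, the asymptotics of $M_k$ are known; see [22]. Kirshner and Samorodnitsky [15] studied the analogous moments of Krawtchouk polynomials. We need an estimate uniform in both $k$ and $d$, and derive it from Dougall's formula.

## 4 Proof of the Upper Bound and the Expansion

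### 4.1 Outline of the Proof

The main task is to show that $n\,\mathbb E|G_{12}|^4\lesssim\varepsilon$, where $G=(A-z)^{-1}$. The conditional mean of $G_{12}$ given $x_1,x_2$ is handled by a Hausdorff–Young inequality. Its fluctuation is first bounded for large $\eta$. Analytic continuation carries that bound to $\mathcal D$ with a higher exponent, and an uncertainty principle brings the exponent back to four. We then show that $\mathbb Es_A$ solves (2.1) up to a single covariance, which we evaluate.

Theorem 2(a) is trivial unless $\varepsilon$ is small, so we assume this throughout. All estimates in this section hold on any fixed compact subset of $\mathbb C_+$.

### 4.2 Two Inequalities for Kernels

A *kernel* is a complex function $L(x,y)$ of $x^{\mathsf T}y$. We identify it with the random variable $L(x_1,x_2)$. For any random variable $X$, put
$$
\|X\|_p=(n\,\mathbb E|X|^p)^{1/p}.
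$$
For kernels, define
$$
\hat L_k=n\,\mathbb E[LP_k],\qquad \|L\|_{\rm tr}=\frac1n\sum_kN_k|\hat L_k|,\qquad (L*L')(x,y)=n\int L(x,v)L'(v,y)\,\sigma(dv).
$$
Then $L=\frac1n\sum_k\hat L_kN_kP_k$ and $\|L\|_2^2=\frac1n\sum_kN_k|\hat L_k|^2$, and convolution multiplies coefficients. Moreover,
$$
|\hat L_k|\le\|L\|_1,\quad |L|\le\|L\|_{\rm tr},\quad \|L*L'\|_{\rm tr}\le\|L\|_2\|L'\|_2,\quad \|LL'\|_{\rm tr}\le\|L\|_{\rm tr}\|L'\|_{\rm tr}.
$$
The last inequality holds because, by (A.1), $P_jP_k$ is a convex combination of Gegenbauer polynomials. The kernel of $A$ is $K=f/\sqrt n$. It has $\hat K_k=t_k$ and $\|K\|_p^p\le n^{1-p/2}$.

**Lemma 1.** $\|L\|_4\le\varepsilon^{1/4}(\|L\|_2+\|L\|_{\rm tr})$.

*Proof.* By the triangle inequality, $\|L\|_4\le\frac1n\sum_kN_k|\hat L_k|(nM_k)^{1/4}$. The terms $k\ge\ell$ contribute at most $\varepsilon^{1/4}\|L\|_{\rm tr}$. By Cauchy–Schwarz, the others contribute at most
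$$
\|L\|_2\Big(n^{-1/2}\sum_{k<\ell}N_kM_k^{1/2}\Big)^{1/2}\le\varepsilon^{1/4}\|L\|_2.\qquad∎
$$

**Lemma 2.** *If $\|L\|_1\le a$ and $\|L\|_{\rm tr}\le b$, then for every $k\ge0$,*
$$
\|L\|_2^2\le a^2D_k/n+2\,\Gamma_k^{1/5}ab .
$$

*Proof.* Put $\delta=\Gamma_k^{1/5}$. Since $|\hat L_j|\le a$, the degrees $j\le k$ contribute at most $a^2D_k/n$. For the same reason, the degrees with $D_j\le\delta nb/a$ contribute at most $\delta ab$. For any other $j$, Hölder's inequality gives
$$
|\hat L_j|\le\|L\|_{4/3}\|P_j\|_4\le a^{3/4}b^{1/4}(n\gamma_j/D_j)^{1/4}\le a(\Gamma_k/\delta)^{1/4}=\delta a.
$$
These degrees contribute at most $\delta a\|L\|_{\rm tr}$. ∎

Applying Lemma 1 to $L$ and Lemma 2 to $|L|^4$, we obtain
$$
\|L\|_2+\|L\|_{\rm tr}\lesssim1\quad\Longrightarrow\quad\|L\|_4^4\lesssim\varepsilon,\qquad\|L\|_8^8\lesssim\varepsilon_* . \tag{4.1}
$$

Suppose that $|w|\asymp1$ and $|1+wt_k|\gtrsim1+|t_k|$ for all $k$, as is the case on compact subsets of $\mathbb C\setminus\mathbb R$. Then the coefficients of $R_w$ are $O(\min(1,|t_k|))$. Hence $K*R_w$ and $R_w*R_w$ satisfy the hypothesis of (4.1). Since $R_w=K-wK*R_w$, we get
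$$
\sup|R_w|+\|R_w\|_2\lesssim1,\qquad \|R_w\|_4^4+\|R_w*R_w\|_4^4+|\Phi(w)|\lesssim\varepsilon . \tag{4.2}
$$
In particular, $\Phi$ is analytic on $\mathbb C_+$, with
$$
\Phi'(w)=n\,\mathbb E\big[w^3R_w^3\,(R_w-wR_w*R_w)\big]. \tag{4.3}
$$

### 4.3 Off-Diagonal Entries of the Resolvent

Let $G^{(v)}$ be the resolvent with the point $x_v$ removed, extended by zeros. Then
$$
G_{ij}-G^{(v)}_{ij}=G_{iv}G_{vj}/G_{vv}\quad\text{for all }i,j. \tag{4.4}
$$
Write $H=G^{(1)}$, $\mathbf a=(A_{1j})_{j\ge2}$, $Y=H\mathbf a$ and $Q=\mathbf a^{\mathsf T}H\mathbf a$. Schur's formula gives
$$
G_{11}=-(z+Q)^{-1},\qquad G_{1j}=-G_{11}Y_j\quad(j\ge2).
$$
Here $\operatorname{Im}Q\ge0$, and $|Q|\le1/\eta$ because $\|\mathbf a\|\le1$. With $\kappa=|z|+1/\eta$, every diagonal resolvent entry of $A$ or of a minor therefore has modulus in $[1/\kappa,1/\eta]$ and imaginary part at least $\eta/\kappa^2$.

Put $s=\mathbb Es_A(z)$ and $\tilde s=\mathbb EH_{22}$. By (4.4) and exchangeability, $|s-\tilde s|\lesssim1/n$. By rotation invariance, $\mathbb E[G_{11}\mid x_1]=s$ and $\mathbb E[H_{22}\mid x_2]=\tilde s$.

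We write $\langle X\rangle=\mathbb E[X\mid x_1,x_2]$, which is a kernel when $X$ is rotation invariant. Finally, let
$$
S_{ij}=|G_{ij}|^2\mathbf 1_{i\ne j},\qquad \tilde S_{ij}=|G_{ij}|^2,\qquad u_i=\sum_jS_{ij}^2,\qquad W_{ij}=\sum_vS_{iv}S_{vj}.
$$
The symmetric matrices $S$ and $\tilde S$ have row sums at most $\eta^{-2}$. Also $S_{ij}\le u_i^{1/2}\lesssim1$.

**Lemma 3.** *We have $\|\langle Y_2\rangle\|_4^4\lesssim\varepsilon$ and $\|\langle Y_2\rangle\|_8^8\lesssim\varepsilon_*$. For $p\in\{4,8\}$ and an absolute constant $C_0$,*
$$
\|G_{12}-\langle G_{12}\rangle\|_p\le C_0\kappa\,\|W_{12}\|_{p/2}^{1/2}, \tag{4.5}
$$
$$
\|G_{12}\|_p\le\eta^{-1}\|\langle Y_2\rangle\|_p+(1+\kappa/\eta)\,\|G_{12}-\langle G_{12}\rangle\|_p . \tag{4.6}
$$

*Proof.* Define the kernel $\mathsf H(x,y)=(1-2/n)\,\mathbb E[H_{23}\mid x_2=x,\,x_3=y]$. Since $H$ is independent of $x_1$,
$$
\langle Y_2\rangle=\tilde sK+K*\mathsf H. \tag{4.7}
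$$
Exchangeability gives $\|\mathsf H\|_2+\|Y_2\|_2\lesssim1$. Thus $\|K*\mathsf H\|_{\rm tr}\lesssim1$, and (4.7) shows that $\|K*\mathsf H\|_2\lesssim1$. The first two bounds follow from (4.1).

Inequality (4.5) follows from (4.4) and Lemma 8 in Appendix B, applied conditionally on $x_1,x_2$. For (4.6), use $Y_2=(z+Q)G_{12}$ to write
$$
\langle Y_2\rangle=\langle z+Q\rangle\langle G_{12}\rangle+\big\langle(z+Q)(G_{12}-\langle G_{12}\rangle)\big\rangle,
$$
and note that $|\langle z+Q\rangle|\ge\eta$ and $|z+Q|\le\kappa$. ∎

**Lemma 4.** *There is $p_0=p_0(\mathcal D)\ge8$ such that $\|G_{12}\|_{p_0}^{p_0}\lesssim\varepsilon_*$ on $\mathcal D$.*

*Proof.* We have $\sum_jS_{1j}=|G_{11}|^2\|Y\|^2\le\eta^{-4}$, and the same holds for every row. So $S$ has norm at most $\eta^{-4}$ on $\ell^4$, which gives
$$
\sum_{j\ne1}W_{1j}^4\le\eta^{-16}\sum_vS_{1v}^4.
$$
Taking expectations, $\|W_{12}\|_4^{1/2}\le\eta^{-2}\|G_{12}\|_8$.

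Let $\mathcal B_0$ be the closed unit disc centered at $\mathrm i\eta_0$, where $\eta_0$ is a large constant and $\mathcal B_0\cap\mathcal D=\emptyset$. On $\mathcal B_0$ we have $\kappa\le2\eta$, so for $p=8$ the last term of (4.6) is at most $\frac12\|G_{12}\|_8$. Hence $\|G_{12}\|_8^8\lesssim\varepsilon_*$ on $\mathcal B_0$.

Let $\eta_1=\frac12\min_{\mathcal D}\operatorname{Im}z$. The function $\varphi=\eta_1G_{12}$ is analytic and bounded by one on $\{\operatorname{Im}z>\eta_1\}$. Remove $\mathcal B_0$ from this half-plane, and let $\varpi_z$ be the harmonic measure of the remaining domain, restricted to $\partial\mathcal B_0$. Its mass $\theta(z)$ is at least some $\theta_0>0$ on $\mathcal D$.

By subharmonicity, $\log|\varphi(z)|\le\int\log|\varphi|\,d\varpi_z$. Jensen's inequality then gives
$$
|\varphi(z)|^{8/\theta_0}\le|\varphi(z)|^{8/\theta(z)}\le\frac1{\theta(z)}\int|\varphi|^8\,d\varpi_z .
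$$
Take expectations and set $p_0=8/\theta_0$. ∎

**Lemma 5.** *For every $k\ge0$,*
$$
\|W_{12}\|_2^2\lesssim\mathbb Eu_1^{3/2}+D_k/n+\Gamma_k^{1/5}\|G_{12}\|_4^4 .
$$

*Proof.* We treat the fluctuation and the conditional mean separately.

*The fluctuation.* Fix distinct $i,j,w$, and let $\xi=(G_{iv}G_{vj})_{v\ne i,j}$, so that $W_{ij}=\|\xi\|^2$. Replacing $G$ by $G^{(w)}$ changes $\xi$ to $\xi-\delta$, where
$$
\delta_v=\frac{G_{wv}(G_{iw}G_{vj}+G_{iv}G_{wj})}{G_{ww}}-\frac{G_{iw}G_{wj}G_{wv}^2}{G_{ww}^2}.
$$
The resulting change in $W_{ij}$ is
$$
W_{ij}-W_{ij}^{(w)}=2\operatorname{Re}\sum_v\bar\xi_v\delta_v-\|\delta\|^2.
$$
We claim that
$$
\sum_{i,j,w\text{ distinct}}|W_{ij}-W_{ij}^{(w)}|^2\lesssim\sum_iu_i^{3/2}. \tag{4.8}
$$

The term of $\delta_v$ containing $G_{iw}G_{vj}$ is bounded using $\|G\|_{\rm op}\lesssim1$:
$$
\sum_{i,j,w}S_{iw}\Big|\sum_vG_{wv}G_{vj}\bar\xi_v\Big|^2\lesssim\sum_{i,j,v}u_i^{1/2}S_{iv}S_{vj}^2=\sum_{i,v}S_{iv}u_i^{1/2}u_v .
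$$
The term containing $G_{iv}G_{wj}$ is symmetric. For the remaining term, Cauchy–Schwarz gives
$$
\sum_{i,j,w}S_{iw}S_{wj}\Big|\sum_vG_{wv}^2\bar\xi_v\Big|^2\lesssim\sum_{w,v}\tilde S_{wv}\Big(\sum_iS_{iw}S_{iv}\Big)^2\le\sum_{w,v}\tilde S_{wv}u_wu_v .
$$
Since $\tilde S_{ww}\gtrsim1$, we also have
$$
\|\delta\|^2\lesssim S_{iw}\sum_v\tilde S_{wv}S_{vj}+S_{wj}\sum_v\tilde S_{wv}S_{iv}.
$$
Another application of Cauchy–Schwarz gives $\sum_{i,j,w}\|\delta\|^4\lesssim\sum_{w,v}\tilde S_{wv}u_wu_v$.

Now (4.8) follows from $u_iu_v\lesssim u_i^{1/2}u_v\le u_i^{3/2}+u_v^{3/2}$ and the bounds on the row sums. By Lemma 8 and exchangeability,
$$
\|W_{12}-\langle W_{12}\rangle\|_2^2\lesssim\mathbb Eu_1^{3/2}.
$$

*The mean.* Let $G^{(12)}$ be the resolvent with $x_1$ and $x_2$ removed. For $v\ge3$, put
$$
y_v(x)=\sum_{j\ge3}G^{(12)}_{vj}K(x,x_j),\qquad V=\sum_v|y_v(x_1)|^2|y_v(x_2)|^2.
$$
If $\mathcal G$ is the upper left $2\times2$ block of $G$, then
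$$
(G_{1v},G_{2v})^{\mathsf T}=-\mathcal G\,(y_v(x_1),y_v(x_2))^{\mathsf T}.
$$
Since $\det\mathcal G=G_{11}H_{22}$, both $\mathcal G$ and $\mathcal G^{-1}$ are bounded and have off-diagonal entries $O(|G_{12}|)$. Consequently,
$$
W_{12}\lesssim V+S_{12}(u_1+u_2),\qquad V\lesssim W_{12}+S_{12}(u_1+u_2),\qquad \sum_v|y_v(x_1)|^4\lesssim u_1+u_2 .
$$
The second inequality gives $\|\langle V\rangle\|_1\lesssim1$.

The kernel $L=\langle V\rangle$ has nonnegative coefficients, because
$$
\frac{N_k\hat L_k}{n}=\mathbb E\sum_{v,a}\Big(\int|y_v|^2\phi_{ka}\,d\sigma\Big)^2.
$$
By Parseval's identity and the third inequality,
$$
\|L\|_{\rm tr}=\mathbb E\sum_v|y_v(x_1)|^4\lesssim\|G_{12}\|_4^4.
$$
Lemma 2 therefore gives $\|\langle V\rangle\|_2^2\lesssim D_k/n+\Gamma_k^{1/5}\|G_{12}\|_4^4$. Finally, $\|S_{12}(u_1+u_2)\|_2^2\lesssim\mathbb Eu_1^3\lesssim\mathbb Eu_1^{3/2}$, so the first inequality completes the proof. ∎

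**Proposition 2.** *On $\mathcal D$, we have $\|G_{12}\|_4^4\lesssim\varepsilon$ and*
$$
\|G_{12}-\langle G_{12}\rangle\|_4^4+\mathbb Eu_1^{3/2}\lesssim\varepsilon\,(\varepsilon_*/\varepsilon)^{c}. \tag{4.9}
$$

*Proof.* Let $U=\|G_{12}\|_4^4$ and $c=1/(p_0-4)$. Hölder's inequality gives
$$
u_1^{3/2}\le\Big(\sum_jS_{1j}\Big)^{1/2}\sum_{j\ne1}|G_{1j}|^5.
$$
By Hölder's inequality again and Lemma 4,
$$
\mathbb Eu_1^{3/2}\lesssim\|G_{12}\|_5^5\lesssim U^{1-c}\varepsilon_*^c .
$$
Lemma 3 and Lemma 5 with $k=0$ now give
$$
U\lesssim\varepsilon+U^{1-c}\varepsilon^c+\Gamma_0^{1/5}U.
$$
Since $\Gamma_0\to0$, it follows that $U\lesssim\varepsilon$ for large $d$. Using (4.5) and Lemma 5 with the optimal $k$ then gives (4.9). ∎

By (4.4) and Lemma 8, conditionally on $x_1$,
$$
\mathbb E|G_{11}-s|^2\lesssim\mathbb Eu_1\lesssim\varepsilon,\qquad \mathbb E|G_{11}-s|^3\lesssim\mathbb Eu_1^{3/2}. \tag{4.10}
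$$
The first bound holds on a neighborhood of $\mathcal D$, so Cauchy's formula extends it to $\partial_z(G_{11}-s)$. Moreover, $\operatorname{tr}G-\operatorname{tr}G^{(v)}=\partial_zG_{vv}/G_{vv}$. Apply Lemma 8 to $\operatorname{tr}G$ with the comparison functions $\operatorname{tr}G^{(v)}+\partial_zs/s$. This yields
$$
\mathbb E|s_A-s|^2\lesssim\varepsilon/n . \tag{4.11}
$$

### 4.4 The Self-Consistent Equation

The point $s$ lies in a fixed compact subset of $\mathbb C_+$, so (4.2) applies to $R=R_s$. Set
$$
\mathbf r=(R(x_1,x_j))_{j\ge2},\qquad Z=H\mathbf r,\qquad F=\mathbf r^{\mathsf T}H\mathbf a,\qquad \Lambda=2\log(1/\varepsilon).
$$

**Lemma 6.**
$$
1+zs+s^2\sum_k\frac{\mu_k^2}{1+t_ks}=-\mathbb E[(G_{11}-s)F]+O(1/n).
$$

*Proof.* Let $L=K*R$. Its value on the diagonal is $L_0=\sum_k\mu_k^2/(1+t_ks)$. Integrating over $x_1$ gives
$$
\mathbb EF=\frac1n\,\mathbb E\sum_{j,l}H_{jl}L(x_j,x_l).
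$$
We replace $H$ by $G$ using (4.4). Regard $\phi_{ka}$ as the vector $(\phi_{ka}(x_j))_{j\le n}$. By exchangeability,
$$
\mathbb E|(G\phi_{ka})_1|^2=\frac1n\,\mathbb E\|G\phi_{ka}\|^2\le\eta^{-2}.
$$
The replacement therefore costs at most
$$
\frac\kappa{n^2}\sum_{k,a}|\hat L_k|\,\mathbb E|(G\phi_{ka})_1|^2\lesssim\frac{\|L\|_{\rm tr}}n\lesssim\frac1n .
$$
Hence
$$
\mathbb EF=sL_0-\mathbb E\Big[G_{11}\sum_{j\ge2}L(x_1,x_j)Y_j\Big]+O(1/n).
$$
Since $sL=K-R$, the inner sum equals $(Q-F)/s$. Multiply by $s$ and use $G_{11}Q=-1-zG_{11}$. ∎

**Lemma 7.** $\|Z_2\|_4^4\lesssim\varepsilon\Lambda^2$ *and* $\mathbb E|F-\mathbb EF|^2\lesssim\varepsilon\Lambda$.

*Proof.* As in (4.7),
$$
\langle Z_2\rangle=\tilde sR+R*\mathsf H. \tag{4.12}
$$
The coefficients of $R$ are bounded, so (4.1) and (4.2) give $\|\langle Z_2\rangle\|_4^4\lesssim\varepsilon$.

Put $u_v'=\sum_{j\ne v}|H_{vj}|^4$. By (4.4), $u'_v\lesssim u_v$. Removing $x_v$ changes $Z_2$ by $Z_vH_{v2}/H_{vv}$. Lemma 8, exchangeability and Cauchy–Schwarz give
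$$
\|Z_2-\langle Z_2\rangle\|_4^4\lesssim\mathbb E\sum_j\Big(\sum_{v\ne j}|Z_v|^2|H_{vj}|^2\Big)^2\lesssim\mathbb E\Big[\|\mathbf r\|^2\sum_v|Z_v|^2u_v'\Big].
$$

Given $x_1$, the variable $\|\mathbf r\|^2$ is a sum of independent, nonnegative, uniformly bounded terms with bounded total mean. Thus $\mathbb Ee^{\|\mathbf r\|^2}\lesssim1$. The integrand on the right is $O(\|\mathbf r\|^4)$, so the event $\|\mathbf r\|^2>\Lambda$ contributes $O(e^{-\Lambda/2})=O(\varepsilon)$. It remains to show that $\mathbb E\sum_v|Z_v|^2u_v'\lesssim\varepsilon\Lambda$.

Let $\Xi_{jl}=n\int R(x,x_j)\overline{R(x,x_l)}\,\sigma(dx)$. Integrate over $x_1$, and use the matrix inequality $\Xi\preceq\Lambda+Ce^{-\Lambda/2}(e^\Xi-1)$. This gives
$$
\mathbb E\sum_v|Z_v|^2u_v'=\frac1n\,\mathbb E\sum_vu_v'\,(H\Xi H^*)_{vv}\lesssim\Lambda\,\mathbb Eu_1+\frac\varepsilon n\,\mathbb E\operatorname{tr}(e^\Xi-1).
$$
By Proposition 2 and Lemma 9, this is $O(\varepsilon\Lambda)$. The first claim follows.

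Removing $x_v$ changes $F$ by
$$
F-F^{(v)}=Z_vY_v/H_{vv}. \tag{4.13}
$$
Since $\mathbb E[F\mid x_1]$ is constant, Lemma 8 gives $\mathbb E|F-\mathbb EF|^2\lesssim\|Z_2\|_4^2\|Y_2\|_4^2\lesssim\varepsilon\Lambda$. ∎

### 4.5 Proof of Theorem 2

*Part (a).* By Lemma 6, $s$ solves (2.1) with $z$ replaced by $z+\Delta$, where
$$
\Delta=s^{-1}\,\mathbb E[(G_{11}-s)F]+O(1/n).
$$
By (4.10) and Lemma 7, $|\Delta|\lesssim\varepsilon\sqrt\Lambda$. As $\varepsilon$ is small, $|\Delta|\le\eta/2$, and uniqueness gives
$$
s=m(z+\Delta)=m(z)+m'(z)\Delta+O(\varepsilon^2\Lambda). \tag{4.14}
$$
Together with (4.11) and $1/n\le\varepsilon$, this proves (a).

*Part (b).* By Proposition 1, we now have $\varepsilon\le e^{-cd}$, $1/n\le\varepsilon_*\le e^{-cd}\varepsilon$ and $\Lambda\lesssim d$. Write $X\simeq X'$ when $\|X-X'\|_4\lesssim e^{-cd}\varepsilon^{1/4}$.

We first identify the conditional means. By (4.4),
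$$
\|\mathsf H-\langle G_{12}\rangle\|_2^2\lesssim n\,\mathbb E[S_{12}S_{13}]+n^{-2}\lesssim1/n .
$$
By (4.10) and $\|Y\|\lesssim1$,
$$
\|\langle G_{12}\rangle+s\langle Y_2\rangle\|_2^2\le\|(G_{11}-s)Y_2\|_2^2\lesssim\varepsilon .
$$
So the kernel $\mathsf E=\mathsf H+s\langle Y_2\rangle$ satisfies $\|\mathsf E\|_2\lesssim\sqrt\varepsilon$. Solving (4.7) coefficient by coefficient gives
$$
\langle Y_2\rangle=\tilde sR+R*\mathsf E.
$$
In particular, $\|\mathsf H+s^2R\|_2\lesssim\sqrt\varepsilon$. By Lemma 1, $\|R*L\|_4\lesssim\varepsilon^{1/4}\|L\|_2$ for every kernel $L$. With (4.12), we conclude that
$$
\langle Y_2\rangle\simeq sR,\qquad\langle Z_2\rangle\simeq sR-s^2R*R. \tag{4.15}
$$

Next we replace the diagonal entries by $s$. Young's inequality and (4.10) give
$$
\|(G_{11}-s)G_{12}\|_4^4\lesssim\mathbb E\big[|G_{11}-s|\,u_1\big]\lesssim\mathbb Eu_1^{3/2}.
$$
So $(G_{11}-s)G_{12}\simeq0$ by (4.9). The same holds with $G_{22}$ in place of $G_{11}$. It also holds with $H_{22}=G_{22}-G_{12}^2/G_{11}$, because $\|G_{12}^3\|_4^4\lesssim\mathbb Eu_1^3$.

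Using (4.9) again, $Y_2\simeq-G_{12}/s\simeq-\langle G_{12}\rangle/s$. Taking conditional means shows that $Y_2\simeq\langle Y_2\rangle\simeq sR$. Therefore
$$
G_{12}\simeq-s^2R,\qquad G_{12}/G_{22}\simeq-sR,\qquad Y_2/H_{22}\simeq R. \tag{4.16}
$$

Let $\chi_v=s^3R(x_1,x_v)^2$ for $v\ge2$. By (4.16), $\|G_{12}^2/G_{22}-\chi_2\|_2\lesssim e^{-cd}\sqrt\varepsilon$. Lemma 8 then gives
$$
\mathbb E\Big|G_{11}-s-\sum_v(\chi_v-\mathbb E\chi_v)\Big|^2\lesssim e^{-cd}\varepsilon .
$$
Given $x_1$, the variable $\chi_v-\mathbb E\chi_v$ is centered and independent of $F^{(v)}$. By Lemma 7 and (4.13),
$$
\mathbb E[(G_{11}-s)F]=\sum_v\mathbb E\Big[(\chi_v-\mathbb E\chi_v)\frac{Y_vZ_v}{H_{vv}}\Big]+O(e^{-cd}\varepsilon).
$$
The terms containing $\mathbb E\chi_v=O(1/n)$ contribute $O(1/n)$ in total, since $\mathbb E\,\|Y\|\|Z\|\lesssim1$. In the other terms we use (4.16), Hölder's inequality and Lemma 7, followed by (4.15) and (4.3):
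$$
\mathbb E[(G_{11}-s)F]=s^3n\,\mathbb E\big[R^3\langle Z_2\rangle\big]+O(e^{-cd}\varepsilon)=s\,\Phi'(s)+O(e^{-cd}\varepsilon).
$$

By (4.2) and Cauchy's estimates, $|\Phi'(s)-\Phi'(m)|\lesssim\varepsilon|s-m|$. Thus $\Delta=\Phi'(m)+O(e^{-cd}\varepsilon)$. Part (b) now follows from (4.14) and (4.11). ∎

## 5 Extremal Kernels

Our examples are built from the Chebyshev polynomials $T_J(\cos\theta)=\cos J\theta$. Gegenbauer's connection formula [21, (18.18.16)], in its Chebyshev limit, reads
$$
T_J=\sum_{0\le i\le J/2}\tau(J,i)\,N_{J-2i}P_{J-2i},\qquad \tau(J,i)=(-1)^i\binom\lambda i\frac J2\,B(J-i,\lambda+1), \tag{5.1}
$$
where $B$ is the beta function. In particular,
$$
\tau(J,i+1)=\frac{(i-\lambda)(J-i+\lambda)}{(i+1)(J-i-1)}\,\tau(J,i). \tag{5.2}
$$

### 5.1 Subexponential Sample Sizes

**Proposition 3.** *As $n\to\infty$, we have $\mathcal E(n,d)\ge n^{-1-o(1)}$, uniformly in $d\ge3$.*

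*Proof.* Fix $n$ and $d$, and let $\theta_{ij}$ be the angle between $x_i$ and $x_j$. Consider an integer combination $\sum_{i<j}c_{ij}\theta_{ij}$ with, say, $c_{12}\ne0$.

For almost all $x_2,\dots,x_n$, this is a real-analytic function of $x_1$ on the connected set $\mathcal S^{d-1}\setminus\{\pm x_2,\dots,\pm x_n\}$. It is nonconstant, since it is continuous but not differentiable at $x_2$. Its critical set is therefore null, and its law is absolutely continuous. By the Riemann–Lebesgue lemma, the angles $J\theta_{ij}\bmod2\pi$ converge jointly to independent uniform angles as $J\to\infty$.

Fix $\delta>0$, and take $f=aT_J$ with $a=n^{-\delta}$. As $J\to\infty$, the matrix $A/a$ converges in law to a Wigner matrix with zero diagonal and entries distributed as $n^{-1/2}\cos\theta$, with $\theta$ uniform.

Each $t_k$ tends to zero, and $|t_k|\le\sqrt{n/N_k}$, so $\max_k|t_k|\to0$. Also $\sum_k\mu_k^2\to a^2/2$. Thus $m$ converges to the Stieltjes transform of the semicircle law of variance $a^2/2$.

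By Wigner's moment computation, the $j$th expected spectral moment of the Wigner matrix differs from its semicircle value by $O_j(1/n)$. The difference is $0$ for $j\le1$ and is $-1/(2n)$ for $j=2$. Expanding both Stieltjes transforms to an even order $p$ gives
$$
\mathcal E(n,d)\ge ca^2/n-C_pa^3/n-C_pa^p.
$$
Choose $p>2+1/\delta$. Then $\mathcal E(n,d)\gtrsim n^{-1-2\delta}$ for large $n$. ∎

### 5.2 Exponential Sample Sizes

For larger $n$, we need to rule out cancellation in $\Phi'$. We use the following form of the two-constants theorem [11]. Let $\varphi_d$ be analytic and locally uniformly bounded on a fixed connected open set $\Omega$. Then
$$
\sup_{\mathcal K}|\varphi_d|\ge e^{-o(d)}\ \text{ for a compact }\mathcal K\subset\Omega\quad\Longrightarrow\quad\sup_{\mathcal B}|\varphi_d|\ge e^{-o(d)}\ \text{ for every disc }\mathcal B\subset\Omega. \tag{5.3}
$$

**Proposition 4.** *Suppose that $d\to\infty$ and $\alpha\to\alpha_0\in(0,\infty]$. Along a subsequence, there are polynomials $f$ with $|f|\le1$ on $[-1,1]$ such that, for every fixed closed disc $\mathcal B\subset\mathbb C_+$,*
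$$
\sup_{\mathcal B}|\Phi'|\ge e^{-o(d)}\varepsilon .
$$

*Proof for $\alpha_0<\infty$.* Let $\rho=\alpha_0(1+\alpha_0)$, $J=\lfloor d\sqrt\rho\rfloor$ and $f=T_J$. Only degrees $k\le J$ with $k\equiv J\pmod 2$ occur. By (5.2),
$$
|t_{k-2}|=\frac{|(k+2\lambda)^2-J^2|}{J^2-(k-2)^2}\,|t_k|. \tag{5.4}
$$

*Step 1: locating the energy of $f$.* Put $x=k/d$. Since $\sqrt{N_{k-2}/N_k}=x/(1+x)+O(1/d)$, we have, uniformly in $k$,
$$
|\mu_{k-2}|=\frac{x\,|(1+x)^2-\rho|+o(1)}{(1+x)(\rho-x^2)+o(1)}\,|\mu_k|,
$$
with a positive denominator. Up to $o(1)$, the numerator minus the denominator equals $(2x+1)(x(1+x)-\rho)$ if $(1+x)^2\ge\rho$. Otherwise it equals $-\rho-x(1+x)$.

So for each $\delta>0$ and large $d$, the ratio is below one for $x\le\alpha_0-\delta$ and above one for $x\ge\alpha_0+\delta$. It follows that $|\mu_k|$ is largest at some $k_*=\alpha_0d+o(d)$.

The density of $\theta_{12}$ has total variation $O(\sqrt d)$. Hence
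$$
\sum_k\mu_k^2=\mathbb E\cos^2J\theta_{12}=\tfrac12+O(\sqrt d/J).
$$
This gives $\mu_{k_*}^2\gtrsim1/d$. As $N_{k_*}=ne^{o(d)}$, we get $|t_{k_*}|=e^{o(d)}$.

*Step 2: an isolated coefficient.* At $k=\alpha_0d$, the ratio in (5.4) tends to $(1+\alpha_0)/\alpha_0>1$. Fix a small $\delta$ and put $k_1=\lceil(\alpha_0-\delta)d\rceil$. The ratio is at least $1+c$ for all $k\ge k_1$, and it is bounded for $k_1\le k\le(\alpha_0+\delta)d$.

Moving $o(d)$ steps from $k_*$, we find $k_0=\alpha_0d+o(d)$ with $1\le|t_{k_0}|\le C$. For every other $k\ge k_1$, the quotient $|t_k/t_{k_0}|$ is bounded away from one.

Let $w_0=-1/t_{k_0}$. For a small constant $r>0$, we obtain
$$
|1+wt_k|\gtrsim1+|t_k|\qquad\text{for all }k\ge k_1\text{ and }r<|w-w_0|<5r.
$$
Pass to a subsequence along which $w_0\to w_\infty$, and set
$$
\Omega=(\mathbb C\setminus\mathbb R)\cup\{2r<|w-w_\infty|<4r\}.
$$
This set is open and connected.

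*Step 3: a pole prevents cancellation.* Define $K^\sharp$, $R_w^\sharp$ and $\Phi^\sharp$ by deleting the degrees below $k_1$. Note that $D_{k_1}/n\le e^{-cd}$.

By Cauchy–Schwarz, $\|K-K^\sharp\|_{\rm tr}\le1$, so Lemma 1 gives $\|K^\sharp\|_4^4\lesssim\varepsilon$. The proof of (4.2) then shows that $\Phi^\sharp/\varepsilon$ is locally uniformly bounded on $\Omega$.

On compact subsets of $\mathbb C_+$, the kernel $R_w-R_w^\sharp$ has bounded coefficients supported below $k_1$. By Lemma 1,
$$
|\Phi-\Phi^\sharp|\lesssim e^{-cd}\varepsilon \tag{5.5}
$$
on such sets.

The rational function $\Phi^\sharp$ has a single pole inside the circle $|w-w_\infty|=3r$, namely $w_0$. The coefficient of $(w-w_0)^{-4}$ there is
$$
\tfrac14w_0^4\,(N_{k_0}/n)^4\,nM_{k_0}=e^{o(d)}\gamma_{k_0}=e^{o(d)}\varepsilon,
$$
by Proposition 1(a). Cauchy's formula shows that $|(\Phi^\sharp)'|\ge e^{-o(d)}\varepsilon$ somewhere on this circle. Apply (5.3) to $(\Phi^\sharp)'/\varepsilon$, and then use (5.5) and Cauchy's estimates. ∎

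### 5.3 Superexponential Sample Sizes

*Proof of Proposition 4 for $\alpha_0=\infty$.* Now $\ell/d\to\infty$. A single degree may carry too small a share of the $n$ dimensions, so we use many degrees at once.

*Step 1: the coefficients of one Chebyshev polynomial.* For $\ell\le J\le\ell+4\ell/d$, let $\tau_*(J)=\max_i|\tau(J,i)|$. For $i\ge\lambda$, the factor in (5.2) is
$$
\Big(1-\frac{\lambda+1}{i+1}\Big)\Big(1+\frac{\lambda+1}{J-i-1}\Big).
$$
It is at most one when $i+1\le J/2$, and at most $\big(\frac{i+1}{i+2}\big)^2$ when $i+1\le J/3$. So the maximum is attained at some $i\le\lceil\lambda\rceil$, and
$$
|\tau(J,i)|\le\tau_*(J)\min\{1,(d/i)^2\}. \tag{5.6}
$$

For fixed $i$, the quantity $J\,B(J-i,\lambda+1)$ decreases in $J$. Hence $\tau_*(J)$ decreases too. By (5.1) and Stirling's formula,
$$
\tau_*(J)=e^{o(d)}\,2^\lambda\,\Gamma(\lambda+1)\,\ell^{-\lambda}=e^{o(d)}N_\ell^{-1/2}. \tag{5.7}
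$$

*Step 2: the kernel.* Let $b$ be the largest power of two not exceeding $\max(1,\ell/d^2)$. Then $n\approx bN_\ell$ by (A.2). The Rudin–Shapiro signs $\epsilon_0,\dots,\epsilon_{b-1}$ satisfy $|\sum_l\epsilon_l\zeta^l|\le\sqrt{2b}$ for $|\zeta|=1$ [14]. Therefore
$$
f=(2b)^{-1/2}\sum_{l<b}\epsilon_lT_{J_l},\qquad J_l=\ell+4dl,
$$
is bounded by one.

Let $k_l\in[J_l-d,J_l]$ be a degree at which the coefficient of $T_{J_l}$ attains $\tau_*(J_l)$. The earlier summands contribute nothing at this degree. By (5.6), the later ones contribute at most
$$
\tau_*(J_l)\sum_{j\ge1}(2j)^{-2}<\tau_*(J_l)/2.
$$
In the same way, the total at any degree is at most $2\tau_*(\ell)$. With (5.7), this gives $\max_k|t_k|\le e^{o(d)}$ and $\min_l|t_{k_l}|\ge e^{-o(d)}$.

Multiplying $f$ by a factor $e^{-o(d)}\le1$, we may assume that
$$
\max_k|t_k|\le1,\qquad\sum_l\mu_{k_l}^2=\frac1n\sum_lt_{k_l}^2N_{k_l}\ge e^{-o(d)}. \tag{5.8}
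$$

*Step 3: the signs disappear.* For $|w|\le1/2$, the kernel $K*R_w$ satisfies the hypothesis of (4.1). On the other hand, $\|K\|_4^4\le1/n\le e^{-cd}\varepsilon$. Since $R_w=K-wK*R_w$,
$$
\Phi(w)=\tfrac14w^8\,n\,\mathbb E(K*R_w)^4+O(e^{-cd}\varepsilon)\qquad(|w|\le1/2).
$$
The coefficient of $w^8$ in $\Phi$ is thus $\frac14\|K*K\|_4^4+O(e^{-cd}\varepsilon)$.

Now $K*K=\sum_k\mu_k^2P_k$ has nonnegative coefficients. Parseval's identity for its square, together with the positivity in (A.1), gives
$$
\|K*K\|_4^4\ge n\sum_{\ell/2\le r\le3\ell/4}N_{2r}\Big(\sum_{l,l'}\mu_{k_l}^2\mu_{k_{l'}}^2\,\mathbb E[P_{k_l}P_{k_{l'}}P_{2r}]\Big)^2 .
$$
Every $k_l$ has the parity of $\ell$ and equals $\ell+o(\ell)$. For these $r$, every argument of $\pi_\nu$ in (A.1) is of order $\ell$. Since $1\le\pi_\nu(k+1)/\pi_\nu(k)\le1+d/k$, changing such an argument by $o(\ell)$ changes $\pi_\nu$ by a factor $e^{o(d)}$. Hence, uniformly,
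$$
\mathbb E[P_{k_l}P_{k_{l'}}P_{2r}]=e^{o(d)}\,\mathbb E[P_\ell^2P_{2r}].
$$
By (5.8) and (A.4),
$$
\|K*K\|_4^4\ge e^{-o(d)}nM_\ell\ge e^{-o(d)}\varepsilon.
$$
It follows that $\max_{|w|=1/4}|\Phi'|\ge e^{-o(d)}\varepsilon$. Apply (5.3) to $\Phi'/\varepsilon$ on $\mathbb C_+\cup\{|w|<1/2\}$. ∎

### 5.4 Proof of Theorem 1

The upper bound follows from Theorem 2(a) and Proposition 1(c). For the lower bound we may pass to subsequences, so assume $\alpha\to\alpha_0\in[0,\infty]$. If $\alpha_0=0$, then $dI(\alpha)\sim\log n$ and Proposition 3 applies.

Otherwise, take the kernels of Proposition 4. Let $z_0$ be the center of $\mathcal D$. We may assume that $m(z_0)$ converges in $\mathbb C_+$. The inverse of $m$ is
$$
z(w)=-\frac1w-\sum_k\frac{\mu_k^2w}{1+t_kw},
$$
whose derivative is uniformly bounded on compact subsets of $\mathbb C_+$. So $z(\cdot)$ maps a fixed disc $\mathcal B$ into $\mathcal D$. By uniqueness in (2.1), $m(z(w))=w$ on $\mathcal B$, and hence $|m'(z(w))|\ge c$ there. Theorem 2(b) now gives
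$$
\mathcal E(n,d)\ge c\sup_{\mathcal B}|\Phi'|-Ce^{-cd}\varepsilon\ge e^{-o(d)}\varepsilon .
$$
Proposition 1(c) completes the proof. ∎

## 6 Summary and Discussions

For bounded kernels on the sphere, the equivalence principle needs no relation between $n$ and $d$, as long as both tend to infinity. Its worst-case accuracy is governed by the fourth moments of Gegenbauer polynomials near the critical degree. This accuracy saturates at the fourth power of the Babenko–Beckner constant, up to a factor $e^{o(d)}$.

The results concern a fixed distance from the real axis, and Theorem 1 determines the exponent of the error but not its prefactor. The extremal kernels depend on $n$ and $d$. The lower bound applies to the prediction (2.1); Theorem 2(b) shows that a corrected, non-Gaussian prediction does exponentially better.

Two natural questions remain. One is the exact accuracy of the corrected prediction. The other is the analogue of $I$ for Gaussian data, where fluctuations of the norms should matter at high degree.

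## Appendix A. Fourth Moments of Gegenbauer Polynomials

Put $\pi_\nu(k)=\Gamma(k+\nu)/(\Gamma(\nu)\,k!)$. Dougall's formula [1, Section 6.8] states that
$$
\mathbb E[P_iP_jP_k]=\frac\lambda{\lambda+g}\,\frac{\pi_{2\lambda}(g)}{\pi_\lambda(g)}\,\frac{\pi_\lambda(g-i)\,\pi_\lambda(g-j)\,\pi_\lambda(g-k)}{\pi_{2\lambda}(i)\,\pi_{2\lambda}(j)\,\pi_{2\lambda}(k)} \tag{A.1}
$$
when $g=(i+j+k)/2$ is an integer and $g\ge\max(i,j,k)$. Otherwise the expectation is zero.

Let $h_\nu(x)=\nu h(x/\nu)$, so that $h_\nu'(x)=\log(1+\nu/x)$. Stirling's formula gives $\pi_\nu(k)\approx e^{h_\nu(k)}/(k+\lambda)$, uniformly for $1\le\nu\le d$ and $k\ge0$. We have $N_k=(1+k/\lambda)\pi_{2\lambda}(k)$ and $D_k=\pi_d(k)+\pi_d(k-1)$, with $\pi_d(-1)=0$. Consequently,
$$
N_k\approx e^{h_{2\lambda}(k)},\qquad D_k\approx(k+\lambda)N_k,\qquad n\approx D_\ell . \tag{A.2}
$$

*Proof of Proposition 1.* (a) For $k<100$, both $\gamma_k$ and $e^{-dI(k/d)}$ are $\approx1$. So let $k\ge100$. By Parseval's identity,
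$$
M_k=\sum_{r=0}^kN_{2r}\big(\mathbb E[P_k^2P_{2r}]\big)^2.
$$
By (A.1), the term with index $r$ is
$$
\approx\frac{(k+\lambda)^2}{(r+\lambda)^2(k-r+\lambda)^2}\;e^{2\psi(r)-4h_{2\lambda}(k)}, \tag{A.3}
$$
where
$$
\psi(r)=h_{2\lambda}(k+r)-h_\lambda(k+r)+h_\lambda(r)+h_\lambda(k-r).
$$
The function $\psi$ is concave, and
$$
\psi'(r)=\log\frac{(k+r+2\lambda)(r+\lambda)(k-r)}{(k+r+\lambda)\,r\,(k-r+\lambda)}.
$$
Its maximum $\psi_*$ is attained at the root $r_*$ of
$$
3r(r+\lambda)=k(k+2\lambda),
$$
which lies in $[k/\sqrt3,\,2k/3]$.

The function $\psi(r)-\log(r+\lambda)-\log(k-r+\lambda)$ is also concave, and its derivative at $r_*$ is $O(1/k)$. So on $[0,k]$ it exceeds its value at $r_*$ by at most $O(1)$. This bounds all $k+1$ terms (A.3) from above.

For the lower bound, note that $|\psi''|\lesssim\min(1/k,\,d/k^2)$ on $[k/2,3k/4]$. Hence $\psi\ge\psi_*-O(1)$ for $|r-r_*|\le1+k/d$, and these $r$ lie in $[k/2,3k/4]$. We conclude that
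$$
M_k\approx\sum_{k/2\le r\le3k/4}N_{2r}\big(\mathbb E[P_k^2P_{2r}]\big)^2\approx\frac{e^{2\psi_*-4h_{2\lambda}(k)}}{k+\lambda}. \tag{A.4}
$$
In particular, $\gamma_k\approx e^{2\psi_*-3h_{2\lambda}(k)}$.

Now regard $k$ as a positive real variable. Then $\psi_*\to0$ as $k\to0$, and the equation for $r_*$ gives
$$
\frac{\partial\psi_*}{\partial k}=\log\frac{(k+r_*+2\lambda)(k-r_*+\lambda)}{(k+r_*+\lambda)(k-r_*)}=\log\frac{(k+2\lambda)(2k+3\lambda)}{k(2k+\lambda)}.
$$
With $x=k/(2\lambda)$, it follows that
$$
\frac{\partial}{\partial k}\big(2\psi_*-3h_{2\lambda}(k)\big)=-\log\frac{(x+1)(4x+1)^2}{x(4x+3)^2}=-I'(x).
$$
Hence $\gamma_k\approx e^{-2\lambda I(k/2\lambda)}$. By concavity of $I$, the derivative of $\nu I(k/\nu)$ in $\nu$ lies in $[0,I(\infty)]$. We may therefore replace $2\lambda$ by $d$.

The first term of $\varepsilon$ lies between $n\gamma_\ell/D_\ell$ and $\sup_{k\ge\ell}\gamma_k$, so it is $\approx\gamma_\ell$. For the second term, we have
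$$
N_kM_k^{1/2}\approx(k+1)^{-1/2}\,e^{\lambda(h-I)(k/2\lambda)}.
$$
Since $h-I$ is increasing, that term is at most $d^C\ell\,n^{-1}e^{2\lambda(h-I)(\ell/2\lambda)}\approx\gamma_\ell$. This proves (a).

(b) For fixed $k$, the fourth moment $N_k^2M_k$ is bounded uniformly in $d$ [17, Appendix D]. So $\gamma_k\to0$ for each $k\ge1$. By (a), for each fixed $k_0$,
$$
\Gamma_{k_0}\le d^{\,C-k_0+o(1)}. \tag{A.5}
$$
Choosing $k_0$ large gives $\Gamma_0\to0$.

(c) Pass to a subsequence along which $\alpha\to\alpha_0\in[0,\infty]$. If $\alpha_0>0$, then $\ell/d\to\alpha_0$ by (A.2), and (a) applies. If $\alpha_0=0$, we must show that $\varepsilon=n^{-1+o(1)}$. There are two cases.

If $\ell\to\infty$, then $n\approx e^{dh(\ell/d)}$ and $\log d=o(\log n)$. The claim follows from (a) and (2.2).

If $\ell$ is bounded, the second term of $\varepsilon$ is $O(1/n)$. For each fixed $k\ge\ell$, we have $nM_k=O_k(n/D_k^2)=O_k(1/n)$. For $k>k_0$, with $k_0$ a large constant, (A.5) gives $nM_k\le\Gamma_{k_0}\le1/n$. Thus $\varepsilon\asymp1/n$.

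(d) Here $\ell\ge cd$, so $\varepsilon\le e^{-cd}$ by (a). By (A.2) and (2.2),
$$
n\varepsilon\approx\ell\,e^{2\lambda(h-I)(\ell/2\lambda)}\ge e^{cd}.
$$
Take $k=\lfloor\delta d\rfloor$ with $\delta$ a sufficiently small constant. Then $D_k\le e^{-cd}n\varepsilon$ and $\Gamma_k\le e^{-cd}$, which bounds $\varepsilon_*$. ∎

## Appendix B. Moment Bounds

**Lemma 8.** *Let $F$ be a function of finitely many independent variables. For each $v$, let $F^{(v)}$ be any function that does not depend on the $v$th variable. For $p\ge2$,*
$$
\mathbb E|F-\mathbb EF|^p\le C_p\,\mathbb E\Big(\sum_v|F-F^{(v)}|^2\Big)^{p/2}.
$$

*Proof.* Let $\mathbb E_v$ be the conditional expectation given the first $v$ variables. The martingale differences of $F$ are $(\mathbb E_v-\mathbb E_{v-1})(F-F^{(v)})$. Burkholder's inequality bounds the left side by the $p$th moment of their square function, up to a constant. Then apply Stein's inequality [24, Chapter IV],
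$$
\mathbb E\Big(\sum_v|\mathbb E_vX_v|^2\Big)^{p/2}\le C_p\,\mathbb E\Big(\sum_v|X_v|^2\Big)^{p/2},
$$
to both $\mathbb E_v$ and $\mathbb E_{v-1}$. ∎

This is a form of the moment inequalities of Efron–Stein type; see [10, 13].

**Lemma 9.** *Let $R$ be a kernel with $\|R\|_2+\sup_k|\hat R_k|\lesssim1$. Let $\Xi$ be the Gram matrix in $L^2(\sigma)$ of the functions $g_j=\sqrt n\,R(\cdot,x_j)$, $2\le j\le n$. Then $\mathbb E\operatorname{tr}(e^\Xi-1)\lesssim n$.*

*Proof.* By monotone convergence, we may assume that $R$ has finitely many nonzero coefficients. The independent rank-one operators $X_j=g_jg_j^*$ then act on a finite-dimensional space, and $\sum_jX_j$ has the same nonzero eigenvalues as $\Xi$.

Each $X_j$ has trace $\|R\|_2^2\lesssim1$. So $e^{X_j}\preceq1+CX_j$, and $\log\mathbb Ee^{X_j}\preceq C\,\mathbb EX_j$. Subadditivity of matrix cumulant generating functions [25, Lemma 3.5.1] states that
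$$
\mathbb E\operatorname{tr}\exp\Big(\sum_jX_j\Big)\le\operatorname{tr}\exp\Big(\sum_j\log\mathbb Ee^{X_j}\Big).
$$
The operator $\sum_j\mathbb EX_j$ has eigenvalues $(1-1/n)|\hat R_k|^2$ with multiplicities $N_k$. Therefore
$$
\mathbb E\operatorname{tr}(e^\Xi-1)\le\sum_kN_k\big(e^{C|\hat R_k|^2}-1\big)\lesssim n\|R\|_2^2.\qquad∎
$$

## References

1. G. Andrews, R. Askey and R. Roy. *Special Functions*. Cambridge University Press, 1999.
2. W. Beckner. Inequalities in Fourier analysis. *Ann. of Math.* 102, 1975.
3. P. Biane. On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.* 46, 1997.
4. Y. Cao and Y. Zhu. Spectra of sparse high-dimensional random geometric graphs. arXiv:2507.06556.
5. F. Cheng and D. Mikulincer. Marchenko–Pastur law for tensor powers of exchangeable unconditional vectors. arXiv:2607.21759.
6. X. Cheng and A. Singer. The spectrum of random inner-product kernel matrices. arXiv:1202.3155.
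7. S. Dubova, Y. M. Lu, B. McKenna and H.-T. Yau. Universality for the global spectrum of random inner-product kernel matrices in the polynomial regime. arXiv:2310.18280.
8. Z. Fan, R. Ma, E. Paquette and Z. Wang. Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.
9. Z. Fan and A. Montanari. The spectral norm of random inner-product kernel matrices. *Probab. Theory Related Fields* 173, 2019.
10. B. Efron and C. Stein. The jackknife estimate of variance. *Ann. Statist.* 9, 1981.
11. J. Garnett and D. Marshall. *Harmonic Measure*. Cambridge University Press, 2005.
12. T. Grigera, V. Martin-Mayor, G. Parisi, P. Urbani and P. Verrocchio. On the high-density expansion for Euclidean random matrices. arXiv:1011.2798.
13. S. Boucheron, O. Bousquet, G. Lugosi and P. Massart. Moment inequalities for functions of independent random variables. *Ann. Probab.* 33, 2005.
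14. W. Rudin. Some theorems on Fourier coefficients. *Proc. Amer. Math. Soc.* 10, 1959.
15. N. Kirshner and A. Samorodnitsky. A moment ratio bound for polynomials and some extremal properties of Krawchouk polynomials and Hamming spheres. *IEEE Trans. Inform. Theory* 67, 2021.
16. J. O. Lee and K. Schnelli. Local law and Tracy–Widom limit for sparse random matrices. *Probab. Theory Related Fields* 171, 2018.
17. Y. M. Lu and H.-T. Yau. An equivalence principle for the spectrum of random inner-product kernel matrices with polynomial scalings. arXiv:2205.06308.
18. M. Mézard, G. Parisi and A. Zee. Spectra of Euclidean random matrices. arXiv:cond-mat/9906135.
19. T. Misiakiewicz. Spectrum of inner-product kernel matrices in the polynomial regime and multiple descent phenomenon in kernel ridge regression. arXiv:2204.10425.
20. A. Nordio, C.-F. Chiasserini and E. Viterbo. Reconstruction of multidimensional signals from irregular noisy samples. arXiv:0804.3255.
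21. *NIST Digital Library of Mathematical Functions*, Section 18.18.
22. M. Rossi. On the high energy behavior of nonlinear functionals of random eigenfunctions on $\mathbb S^d$. arXiv:1506.01841.
23. Ø. Ryan and M. Debbah. Asymptotic behaviour of random Vandermonde matrices with entries on the unit circle. arXiv:0802.3570.
24. E. M. Stein. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton University Press, 1970.
25. J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.
26. G. Tucci and P. Whiting. Eigenvalue results for large scale random Vandermonde matrices with unit complex entries. arXiv:1010.0624.
27. P. Yaskov. Marchenko–Pastur law for a random tensor model. *Electron. Commun. Probab.* 28, 2023.
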